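# The sharp cost of irregular controls in projection algorithms for the constrained multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed point residual of the composite projection algorithm for a consistent constrained multiple-sets split feasibility problem is estimated. Let $\varepsilon_n$ decrease to zero, with $1/\varepsilon_n$ having bounded increments, and let $\kappa_n\in[1,1/\varepsilon_n]$ be nondecreasing. For controls with $\xi_n\le\varepsilon_n$ and $|\xi_{n+1}-\xi_n|\le\kappa_n\varepsilon_n^2$, the residual is $O(\varepsilon_n\sqrt{1+\log\kappa_n})$. Whenever $\kappa_n\to\infty$, one control and one infinite-dimensional problem attain this order along a subsequence, from every initial point. In finite dimensions the logarithm disappears. In particular, the sharp general rate for controls of order $1/n$ is $\sqrt{\log n}/n$.

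## 1 Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, together with nonempty closed convex sets $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$. The constrained multiple-sets split feasibility problem reads:
$$\text{find } x\in\Omega\cap\bigcap_{i=1}^N C_i\ \text{ with }\ Ax\in\bigcap_{j=1}^M Q_j.\tag{1.1}$$

**A special case.** For $\Omega=H_1$ and $N=M=1$, this is the split feasibility problem of Censor and Elfving [2]. The version with several sets is due to Censor, Elfving, Kopf and Bortfeld [3].

The paper [1] solves (1.1) by composing a gradient-projection mapping $T$ with a projected viscosity step of size $\xi_n$. It proves strong convergence assuming only $\xi_n\to0$ and $\sum\xi_n=\infty$. Classical theorems for nonexpansive mappings require a third condition, such as $|\xi_{n+1}-\xi_n|=o(\xi_n^2)$ (Lions [4]), $\sum|\xi_{n+1}-\xi_n|<\infty$ (Wittmann [5]) or $\xi_{n+1}/\xi_n\to1$ (Xu [6]). That condition is used to show that the residual $\|x_n-Tx_n\|$ tends to zero. In [1], as in Suzuki [7], averagedness takes its place, and no rate is obtained.

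For particular harmonic controls, viscosity and Halpern iterations have residual $O(1/n)$ [8, 9]. Barros et al. [10] obtain rates for projection methods in finite dimensions, under error bounds and regular controls. For an arbitrary control $\xi_n=O(1/n)$, one can treat the viscosity step as an error in an averaged iteration. The estimate of Bravo, Cominetti and Pavez-Signé [11, Corollary 3.5] then gives $O(\log n/\sqrt n)$.

We determine what is lost by dropping the third condition. For controls of order $1/n$, the last bound improves to $O(\sqrt{\log n}/n)$, and an infinite-dimensional example shows that it improves no further. The example satisfies the conditions of both Wittmann and Xu. More generally, for the controls described in Section 2.1, the worst-case loss is the square root of the logarithm of the permitted Lions ratio $|\xi_{n+1}-\xi_n|/\varepsilon_n^2$. These results concern the residual, not the distance to the solution.

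Two ideas come from work on the last iterate of the subgradient method. The comparison of averages over final segments is from Shamir and Zhang [12]. Maxima of affine functions with a new direction for each piece appear in the lower bounds of [13, 14]. For that method, too, a logarithm can disappear in fixed dimension [15]. Those papers concern values of nonsmooth functions. Here the function is smooth, every step is exact, and the only irregular input is a scalar that multiplies an asymptotically constant vector. The main construction, Lemma 3.4, shows how such a one-dimensional input can build up a large gradient in the orthogonal directions.

## 2 Preliminaries

### 2.1 Concepts

We write $P_\Omega$ for the metric projection, so that
$$\langle x-P_\Omega x,\,y-P_\Omega x\rangle\le0\qquad(y\in\Omega).\tag{2.1}$$
The subdifferential of a convex function is denoted by $\partial$.

A *gauge* is a pair of sequences $(\varepsilon_n,\kappa_n)$ such that:

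- $\varepsilon_n\in(0,1)$ is nonincreasing, $\varepsilon_n\to0$, and $1/\varepsilon_{n+1}-1/\varepsilon_n\le a$ for some constant $a\ge1$;
- $\kappa_n$ is nonincreasing and $1\le\kappa_n\le1/\varepsilon_n$.

The first condition implies $\sum\varepsilon_n=\infty$. It holds for $\varepsilon_n=(n+2)^{-\theta}$ with $0<\theta\le1$.

A control $\{\xi_n\}\subset(0,1)$ is *subordinate* to the gauge if
$$\xi_n\le\varepsilon_n\quad\text{and}\quad|\xi_{n+1}-\xi_n|\le\kappa_n\varepsilon_n^2\qquad\text{for all large }n.\tag{2.2}$$
For $\kappa_n=1/\varepsilon_n$, the second requirement follows from the first.

### 2.2 Mathematical model

Throughout, the solution set $S$ of (1.1) is nonempty. Given positive weights $\alpha_i,\beta_j$, put
$$g(x)=\frac12\sum_{i=1}^N\alpha_i\,d(x,C_i)^2+\frac12\sum_{j=1}^M\beta_j\,d(Ax,Q_j)^2,\qquad L=\sum_{i=1}^N\alpha_i+\|A\|^2\sum_{j=1}^M\beta_j.$$
The function $g$ is convex and $\nabla g$ is $L$-Lipschitz. For $0<\gamma<2/L$, the mapping
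$$T=P_\Omega(I-\gamma\nabla g)$$
is nonexpansive and has fixed point set $S$. In particular, $I-T$ is monotone and $2$-Lipschitz.

As in [1], let $f:H_1\to H_1$ be a $\rho$-contraction, and let $B$ be a bounded self-adjoint operator with $\langle Bx,x\rangle\ge\alpha\|x\|^2$. Let $\sigma>0$ satisfy $\mu:=\alpha-\sigma\rho>0$. We set $F=B-\sigma f$.

### 2.3 Known lemmas

**Lemma 2.1** [16, Theorem 18.15]. *For all $x,y\in H_1$,*
$$\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\frac L2\|x-y\|^2.$$

**Lemma 2.2** (Moreau; see [16]). *Let $\varphi:H_1\to\mathbb R$ be convex and continuous. The gradient of $z\mapsto\min_y\{\varphi(y)+\frac12\|z-y\|^2\}$ is $z-y$, where $y$ is the minimizer, and $z-y\in\partial\varphi(y)$.*

**Lemma 2.3** (see [17]). *For $0<\xi\le1/\|B\|$, the mapping $I-\xi F$ is $(1-\mu\xi)$-Lipschitz. Hence $F$ is onto, by the contraction principle.*

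## 3 Main results

We study Algorithm 3.1 of [1], written in two steps.

**Algorithm 3.1.** Given $x_0\in H_1$ and a control $\{\xi_n\}$, set
$$z_n=P_\Omega(x_n-\xi_nFx_n),\qquad x_{n+1}=Tz_n.$$

We use the notation
$$r_n=\|x_n-Tx_n\|,\qquad e_n=z_n-x_n,\qquad G_n=z_n-Tz_n,\qquad q_n=\|G_n\|^2.$$
Then
$$x_{n+1}-x_n=e_n-G_n,\qquad z_{n+1}-z_n=e_{n+1}-G_n,\qquad \big|r_n-\|G_n\|\big|\le2\|e_n\|.\tag{3.1}$$

Suppose $\xi_n\to0$ and $u\in S$. For large $n$, Lemma 2.3 gives
$$\|x_{n+1}-u\|\le\|z_n-u\|\le(1-\mu\xi_n)\|x_n-u\|+\xi_n\|Fu\|.$$
Hence $\{x_n\}$ and $\{z_n\}$ are bounded. Fix $\Gamma>\sup_n\|Fx_n\|$. For $n\ge1$ we have $x_n\in\Omega$, and therefore $\|e_n\|\le\Gamma\xi_n$.

**Fact 3.2.** *There are constants $b\ge1$ and $C$, depending only on $\gamma L$, with the following property. For $k<n$, $u\in S$ and $E=\sum_{j=k+1}^n\|e_j\|^2$,*
$$\sum_{j=k+1}^n(q_j-q_k)+b(q_n-q_k)+\frac14\sum_{j=k+1}^n\|G_j-G_k\|^2\le CE,\tag{3.2}$$
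$$\sum_{j=k}^nq_j\le C\big(\|G_k\|\,\|z_k-u\|+E\big).\tag{3.3}$$

*Proof.* Put $p_j=\gamma\nabla g(z_j)$ and $\Phi_j=\gamma g(z_j)-\langle p_j,G_j\rangle$. By (2.1),
$$\langle G_j-p_j,\,y-x_{j+1}\rangle\le0\qquad(y\in\Omega).\tag{3.4}$$
Apply Lemma 2.1 to $z_i=x_{i+1}+G_i$ and $z_j=x_{j+1}+G_j$, and use (3.4) with $y=x_{i+1}$. For all $i,j$, this yields
$$\Phi_i\ge\Phi_j+\langle G_j,x_{i+1}-x_{j+1}\rangle+\langle p_j-p_i,G_i\rangle+\frac{\|p_i-p_j\|^2}{2\gamma L}.\tag{3.5}$$

Write $\Delta p_j=p_j-p_{j-1}$, $\Delta G_j=G_j-G_{j-1}$ and $D_j=G_j-G_k$. Unmarked sums run over $k<j\le n$. Adding (3.5) for the pairs $(j-1,j)$ and $(j,j-1)$ gives
$$\|\Delta G_j-\Delta p_j\|^2+\Big(\frac2{\gamma L}-1\Big)\|\Delta p_j\|^2\le q_{j-1}-q_j+2\langle\Delta G_j,e_j\rangle.$$
Since $\gamma L<2$, the left side is at least $2\nu(\|\Delta G_j\|^2+\|\Delta p_j\|^2)$ for some $\nu=\nu(\gamma L)\in(0,1]$. Young's inequality and summation give
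$$U:=\sum\big(\|\Delta G_j\|^2+\|\Delta p_j\|^2\big)\le\frac{q_k-q_n}{\nu}+\frac E{\nu^2}.\tag{3.6}$$

Next, sum (3.5) over the pairs $(j-1,j)$ and discard the squares:
$$\Phi_k-\Phi_n\ge\sum\langle G_j,G_j-e_j\rangle+\sum\langle\Delta p_j,G_{j-1}\rangle.\tag{3.7}$$
For the pair $(n,k)$, write $G_n=G_k+D_n$ and complete the square:
$$\Phi_n-\Phi_k\ge-\sum\langle G_k,G_j-e_j\rangle-\sum\langle\Delta p_j,G_k\rangle-\|D_n\|^2.$$
We add these two inequalities. Since $2\langle D_j,G_j\rangle=q_j-q_k+\|D_j\|^2$ and $\|D_n\|^2\le2\sum\langle D_j,\Delta G_j\rangle$, we obtain
$$\begin{aligned}\sum(q_j-q_k)+\sum\|D_j\|^2&\le2\sum\langle D_j,e_j\rangle-2\sum\langle\Delta p_j,D_{j-1}\rangle+4\sum\langle D_j,\Delta G_j\rangle\\&\le\frac34\sum\|D_j\|^2+4E+16U.\end{aligned}$$
By (3.6), this proves (3.2) with $b=16/\nu$.

For (3.3), Lemma 2.1 gives $\Phi_n\ge\gamma g(x_{n+1})-q_n\ge-q_n$. Convexity, $g(u)=0$ and (3.4) give
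$$\Phi_k\le\langle p_k,x_{k+1}-u\rangle\le\langle G_k,x_{k+1}-u\rangle\le\|G_k\|\,\|z_k-u\|.$$
Thus (3.7) implies
$$\sum q_j\le\|G_k\|\,\|z_k-u\|+q_n+\frac12\sum_{j=k}^nq_j+E+U.$$
By (3.6), both $q_n$ and $U$ are at most $C(q_k+E)$. Finally, $q_k\le2\|G_k\|\,\|z_k-u\|$, and (3.3) follows. ∎

We can now prove the upper bound.

**Theorem 3.3.** *Let $S\ne\emptyset$ and $0<\gamma<2/L$, and let $\{\xi_n\}$ be subordinate to a gauge $(\varepsilon_n,\kappa_n)$. Then Algorithm 3.1 satisfies*
$$r_n=O\big(\varepsilon_n\sqrt{1+\log\kappa_n}\big).$$
*If, in addition, $\{\xi_n\}$ is nonincreasing or $\dim H_1<\infty$, then $r_n=O(\varepsilon_n)$.*

*Proof.* Constants may depend on the data, the control and $x_0$, but not on $n$. Fix a large $n$ and put $m=\lfloor1/(4a\varepsilon_n)\rfloor$. The gauge conditions give $n-2m\ge n/4$ and $\varepsilon_j\le2\varepsilon_n$ for $n-2m\le j\le n$.

*Step 1: an average bound.* Put $R_k=\sum_{j=k}^nq_j$. By (3.3), there is a constant $\Gamma_1$ such that
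$$R_k\le\Gamma_1(\sqrt{q_k}+\varepsilon_n)\qquad(n-2m\le k<n).$$
Suppose $R_{n-m}>2\Gamma_1\varepsilon_n$. For $n-2m\le k<n-m$ we then have $R_k\le2\Gamma_1\sqrt{q_k}$, and so
$$\frac1{R_{k+1}}-\frac1{R_k}\ge\frac{q_k}{R_k^2}\ge\frac1{4\Gamma_1^2}.$$
Summing gives $R_{n-m}\le4\Gamma_1^2/m$. In either case, $R_{n-m}=O(\varepsilon_n)$.

*Step 2: shorter averages.* For $n-m\le k\le n$, define
$$w_k=n-k+b,\qquad s_k=\frac1{w_k}\Big(\sum_{j=k+1}^nq_j+bq_n\Big).$$
By Step 1 and (3.2), there is a fixed multiple $\eta$ of $\varepsilon_n$ such that $s_{n-m}\le\eta^2$ and, throughout this range, $\|e_k\|\le\eta$ and
$$s_k-q_k+\frac1{4w_k}\sum_{j=k+1}^n\|G_j-G_k\|^2\le\eta^2.\tag{3.8}$$
The definition of $s_k$ gives
$$s_k-s_{k-1}=\frac{s_k-q_k}{w_{k-1}}\le\frac{\eta^2}{w_{k-1}}.\tag{3.9}$$
Consequently,
$$s_{k'}-s_k\le\eta^2\log(w_k/w_{k'})\qquad(k\le k').\tag{3.10}$$

*Step 3: the last iterate.* Take $k=n-\lfloor m/\kappa_n\rfloor$, so that $w_{n-m}/w_k\le1+\kappa_n$. Since $s_k$ is an average, some $j\in[k,n]$ satisfies
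$$q_j\le s_k\le\eta^2\big(1+\log(1+\kappa_n)\big).$$
For large $i$, Lemma 2.3 gives $\|x_{i+2}-x_{i+1}\|\le\|x_{i+1}-x_i\|+\Gamma|\xi_{i+1}-\xi_i|$. Hence
$$r_n\le\|x_{n+1}-x_n\|+\eta\le\sqrt{q_j}+2\eta+\Gamma\sum_{i=k}^{n-1}|\xi_{i+1}-\xi_i|.$$
The last sum is at most $(m/\kappa_n)\cdot4\kappa_n\varepsilon_n^2\le\varepsilon_n$. This proves the first assertion.

If the control is nonincreasing, take $k=n-m$ instead. Then $q_j\le\eta^2$ and the sum is at most $2\varepsilon_n$, so $r_n=O(\varepsilon_n)$.

*Step 4: finite dimension.* Let $\dim H_1=d$. For each integer $i\ge1$ with $400^i\eta^2<q_n=s_n$, let $k_i$ be the first index with $s_{k_i}>400^i\eta^2$. The sequence $s_k$ increases at $k_i$, so $q_{k_i}<s_{k_i}$ by (3.9). Then (3.8) and (3.9) give
$$|q_{k_i}-400^i\eta^2|\le\eta^2,\qquad\sum_{j=k_i+1}^n\|G_j-G_{k_i}\|^2\le4w_{k_i}\eta^2.$$

Let $k=k_i$ and $k'=k_l$ with $i<l$. Since $s_{k'}-s_k>\eta^2$, (3.10) gives $k'-k\ge w_k/2$. By (3.1) and the Cauchy–Schwarz inequality,
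$$z_{k'}-z_k=-(k'-k)(G_k+\zeta),\qquad\|\zeta\|\le(1+\sqrt8)\eta\le4\eta.$$
Monotonicity of $I-T$ yields $\langle G_{k'}-G_k,G_k+\zeta\rangle\le0$. Therefore
$$\frac{\langle G_{k'},G_k\rangle}{\|G_{k'}\|\,\|G_k\|}\le\frac{\|G_k\|}{\|G_{k'}\|}+\frac{8\eta}{\|G_k\|}<\frac12.$$
The unit vectors $G_{k_i}/\|G_{k_i}\|$ are thus more than $1$ apart. By comparison of volumes, there are at most $3^d$ of them. Hence $q_n\le400^{3^d+1}\eta^2$, and (3.1) completes the proof. ∎

For the lower bound we first build a continuous-time model. It is a subgradient flow driven by a bounded force of fixed direction. After $J$ stages of geometrically decreasing length, its speed has order $\sqrt J$.

**Lemma 3.4.** *Let $c$ be a unit vector in an infinite-dimensional Hilbert space $H$, and let $J\ge1$ be an integer. Put $t_0=0$ and $t_{j+1}=t_j+16^{-j}$. There exist a convex $21\sqrt J$-Lipschitz function $\psi:H\to\mathbb R$, numbers $\pi_j\in[15,23]$, vectors $P_j$ $(0\le j\le J)$, and a polygonal path $Y:[0,t_{J+1}]\to H$ with $Y(0)=0$, such that:*

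*(a) $\psi(0)=0$, $\ \psi(y)\ge20\langle c,y\rangle+\|y\|/20$ for all $y$, and $\psi(-sc)\le-16s$ for $s\ge0$;*

*(b) on $[t_j,t_{j+1}]$ the path has velocity $V_j=\pi_jc-P_j$, and $P_j\in\partial\psi(Y(t))$;*

*(c) $\|Y(t)\|\le3$ and $|\psi(Y(t))|\le64$ for all $t$, and $\|V_J\|\ge\sqrt J/2$.*

*Proof.* Choose orthonormal vectors $c,c',v_0,\dots,v_{J+1},v'_1,\dots,v'_J$. In the plane with basis $c,c'$, use the following periodic data.

| $j \bmod 3$ | $\pi_j$ | $\bar P_j$ | $\bar V_j=\pi_jc-\bar P_j$ |
|---|---|---|---|
| 0 | 15 | $(16,0)$ | $(-1,0)$ |
| 1 | 23 | $(17,2)$ | $(6,-2)$ |
| 2 | 20 | $(18,2)$ | $(2,-2)$ |

Set
$$W_j=v_j+v_{j+1}+\tfrac12(v'_1+\dots+v'_j),\qquad P_j=\bar P_j+W_j,\qquad V_j=\bar V_j-W_j.$$
Then $\|W_j\|^2=2+j/4$, so $\|V_J\|\ge\sqrt J/2$ and $\|P_j\|\le21\sqrt J$.

The number $\langle\bar P_i-\bar P_j,\bar V_j\rangle$ equals $0$ if $i\equiv j$, equals $-2$ if $i\equiv j-1$, and lies in $\{-1,6,0\}$ if $i\equiv j+1\pmod 3$. Also,
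$$\langle W_i-W_j,-W_j\rangle=\min\{|i-j|,2\}+\tfrac14\max\{j-i,0\}.$$
Therefore
$$\langle P_i-P_j,V_j\rangle\ \begin{cases}\ge0,&j\le i,\\=-3/4,&j=i+1,\\\le9(j-i-1),&j\ge i+2.\end{cases}\tag{3.11}$$

Let $Y$ and $\Psi$ be continuous, vanish at $0$, and have derivatives $V_j$ and $\langle P_j,V_j\rangle$ on the $j$th interval. Define the affine functions
$$\ell_i(y)=\Psi(t_i)+\langle P_i,y-Y(t_i)\rangle.$$
The difference $\ell_i(Y(t))-\Psi(t)$ vanishes on the $i$th interval, and its derivative on the $j$th interval is the quantity in (3.11). It is therefore nonpositive before $t_i$. On interval $i+1$ it decreases to $-\frac34 16^{-i-1}$. Since $\sum_{l\ge1}l\,16^{-l}=16/225$, its later increase is at most $\frac{144}{225}16^{-i-1}$, which is smaller. Thus $\ell_i(Y(t))\le\Psi(t)$ for all $t$.

We have $\|V_0\|=\sqrt3$ and $\|V_j\|\le7j$ for $j\ge1$. Hence $\|Y(t)\|\le3\min\{t,1\}$.

Consider $\chi(t)=\Psi(t)-20\langle c,Y(t)\rangle$. Its derivative is $2$ on $[0,1]$, and has modulus at most $24+j/4\le25j$ on the $j$th interval for $j\ge1$. So $\chi(t)=2t$ on $[0,1]$, and $|\chi(t)-2|\le16/9$ afterwards. It follows that $\chi(t)\ge\|Y(t)\|/20$ and $|\Psi(t)|\le64$.

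Now put
$$\psi(y)=\max\big\{\ell_0(y),\dots,\ell_J(y),\ 20\langle c,y\rangle+\|y\|/20\big\}.$$
This function is convex and $21\sqrt J$-Lipschitz. On the $j$th interval, $\psi(Y(t))=\Psi(t)=\ell_j(Y(t))$, which gives (b), (c) and $\psi(0)=0$. The last part of (a) follows from $\ell_i(0)\le0$ and $\langle P_i,c\rangle\ge16$. ∎

We now place infinitely many rescaled copies of this model in a single problem.

**Theorem 3.5.** *Let $H_1$ be infinite-dimensional, and let $B,f,\sigma$ be as in Section 2.2. Take*
$$N=M=1,\qquad\Omega=C_1=H_1,\qquad H_2=H_1\times\mathbb R,\qquad Ax=(x,0),$$
*with any positive weights and any $\gamma\in(0,2/L)$. Let $(\varepsilon_n,\kappa_n)$ be a gauge with $\kappa_n\to\infty$.*

*There exist a closed convex set $Q_1$ for which $S$ is a single point, and a subordinate control with*
$$\varepsilon_n/2\le\xi_n\le\varepsilon_n,\qquad\sum_n|\xi_{n+1}-\xi_n|<\infty,$$
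*such that, for every $x_0\in H_1$, Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}\frac{r_n}{\varepsilon_n\sqrt{\log\kappa_n}}\ge10^{-3}.$$

*Proof.* Put $\lambda=\gamma\beta_1\in(0,2)$. Fix a unit vector $c$. By Lemma 2.3, there is $x^*$ with $Fx^*=-c$. We measure points of $H_1$ from $x^*$ and points of $H_2$ from $Ax^*$. In these coordinates $x^*=0$ and $\|Fx+c\|\le C\|x\|$. Below, $C$ denotes constants independent of the stage $k$ and of $n$.

*Step 1: the scales.* There are infinitely many $n$ with
$$\kappa_{n+\lfloor1/\varepsilon_n\rfloor}\le\kappa_n^2.\tag{3.12}$$
Otherwise, iterate $n\mapsto n+\lfloor1/\varepsilon_n\rfloor$ from a large index. Each iteration would at least square $\kappa_n$, while multiplying $1/\varepsilon_n$ by at most $1+a$. This contradicts $\kappa_n\le1/\varepsilon_n$.

We shall choose a rapidly increasing sequence $n_k$ of large indices satisfying (3.12). Suppressing $k$ from the notation, define $J$ and $K=16^J$ by
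$$K^{11}\le\kappa_{n_k}<(16K)^{11}.$$
Set
$$\varepsilon=\frac{\varepsilon_{n_k}}{24},\qquad\tau=K\lceil\varepsilon^{-1}K^{-8}\rceil,\qquad\Lambda=\varepsilon\tau,\qquad\vartheta=\Big(\frac{\varepsilon K^5}{\lambda}\Big)^{1/2},\qquad\bar y=K^{-5}c.$$
Then $\varepsilon\le K^{-11}$ and $K^{-7}\le\Lambda\le2K^{-7}$. On the window $I_k=[n_k,\,n_k+2\varepsilon^{-1}K^{-4}]$, the gauge conditions and (3.12) give
$$|\varepsilon_n-24\varepsilon|\le C\varepsilon K^{-4},\qquad\kappa_n\le\kappa_{n_k}^2.\tag{3.13}$$
We require the windows to be disjoint and $J$ to increase strictly with $k$.

*Step 2: the set.* Take $\psi,Y,P_j,\pi_j$ from Lemma 3.4 for this $J$, and put
$$h_k(y)=\vartheta\max\Big\{K^{-5}+\Lambda\psi\Big(\frac{y-\bar y}\Lambda\Big),\ \|y-\bar y\|-2K^{-5}\Big\}.$$
By Lemma 3.4(a), $h_k(0)<0$. The function $h_k$ is convex, with Lipschitz constant at most $21\vartheta\sqrt J$, which tends to zero as $n_k\to\infty$.

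The path $\bar y+\Lambda Y$ lies in the ball of radius $2K^{-5}$ about $0$. On this path the first entry of the maximum is the larger one, and $h_k\ge\vartheta K^{-5}/2$.

Choose each $n_k$ so large that:

- all earlier functions $h_l$ are negative on this ball;
- the Lipschitz constant of $h_k$ is at most one quarter of every earlier value of $\vartheta$.

Then $h=\max\{0,\sup_kh_k\}$ is convex and Lipschitz, and $h(0)=0$. Moreover, $h=h_k$ on the $k$th path: earlier functions are negative there, and later ones are at most $(\vartheta/4)\cdot2K^{-5}$.

Let $Q_1=\{(y,s):s\ge h(y)\}$. If $h(y)=0$, then $\|y\|\le3K^{-5}$ at every stage. Hence $S=\{0\}$.

Put $\Theta=\lambda h^2/2$. Since $d(Az,Q_1)^2=\min_y\{\|z-y\|^2+h(y)^2\}$, Lemma 2.2 gives
$$G_n\in\partial\Theta(y_n),\qquad\text{where }y_n=z_n-G_n/\lambda.\tag{3.14}$$
We shall also use the elementary inequality
$$\Theta(y)\ge\Theta(y')+\lambda h(y')\big(h(y)-h(y')\big).\tag{3.15}$$

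*Step 3: the control.* Put $n'=n_k+\lceil\varepsilon^{-1}K^{-4}\rceil$ and $n''=n'+\tau t_{J+1}$. All the numbers $\tau t_j$ are integers. Define
$$\hat\omega_{n+1}=\pi_j\quad\text{if }(n-n')/\tau\in[t_j,t_{j+1}),\ 0\le j\le J,$$
and let $\hat\omega$ equal $20$ at all other integers.

For $n\in I_k$, let $\omega_n$ be the mean of the last $\lceil8\varepsilon^{-1}K^{-11}\rceil$ terms of $\hat\omega$, ending with $\hat\omega_n$. Then $\omega_n=20$ near both ends of the window. Outside the windows put $\omega_n=20$.

The sequence $\hat\omega$ takes values in $[15,23]$ and has at most $J+2$ jumps. Thus, on $I_k$, the total variation of $\omega$ is at most $8(J+2)$, and
$$|\omega_{n+1}-\omega_n|\le\varepsilon K^{11},\qquad\varepsilon\sum_{n\in I_k}|\omega_n-\hat\omega_n|\le CJK^{-11}.\tag{3.16}$$

Set $\xi_n=\omega_n\varepsilon_n/24$, which lies in $[\varepsilon_n/2,\varepsilon_n]$. Since $\varepsilon_n-\varepsilon_{n+1}\le a\varepsilon_n^2$, for large $n$ we have
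$$|\xi_{n+1}-\xi_n|\le(\kappa_n/24+a)\varepsilon_n^2\le\kappa_n\varepsilon_n^2.$$
The total variation of the control is at most $\varepsilon_0+\sum_k8(J+2)K^{-11}<\infty$.

Now fix $x_0$ and let $k$ be large. We have $z_{n+1}=z_n-G_n-\xi_{n+1}Fx_{n+1}$ and $\|x_{n+1}\|\le\|z_n\|$. By (3.13), for $n_k\le n<n''$,
$$z_{n+1}=z_n-G_n+\varepsilon\omega_{n+1}c+\zeta_n,\qquad\|\zeta_n\|\le C\varepsilon(K^{-4}+\|z_n\|).\tag{3.17}$$

*Step 4: the iterates reach the start of the path.* Put $\bar G=20\varepsilon c$ and
$$\Xi(y)=\Theta(y)-\Theta(\bar y)-\langle\bar G,y-\bar y\rangle.$$
Since $\lambda h(\bar y)\vartheta=\varepsilon$, inequality (3.15) and Lemma 3.4(a) give $\Xi(y)\ge\varepsilon\|y-\bar y\|/20$.

If $\|y-\bar y\|\ge200K^{-5}$, then $h(y)\ge0.99\,\vartheta\|y-\bar y\|$. Together with $\Theta(\bar y)=\varepsilon K^{-5}/2$, this gives $\Xi(y)\ge\varepsilon K^5\|y-\bar y\|^2/4$. Combining the two estimates,
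$$\Xi(y)\ge\frac{\varepsilon K^5}{4000}\|y-\bar y\|^2\qquad\text{for all }y.$$
By (3.14), $\langle G_n-\bar G,y_n-\bar y\rangle\ge\Xi(y_n)$.

Let $\bar z=\bar y+\bar G/\lambda$, so that $z_n-\bar z=(y_n-\bar y)+(G_n-\bar G)/\lambda$. Since $\varepsilon K^5\le1$, there is $c_0=c_0(\lambda)>0$ with
$$\begin{aligned}\|z_n-\bar z-(G_n-\bar G)\|^2&=\|z_n-\bar z\|^2-2\langle G_n-\bar G,y_n-\bar y\rangle-\Big(\frac2\lambda-1\Big)\|G_n-\bar G\|^2\\&\le(1-4c_0\varepsilon K^5)\|z_n-\bar z\|^2.\end{aligned}$$
For $n_k\le n<n'$ we have $\omega_{n+1}=20$. As $K$ is large and $\|\bar z\|\le CK^{-5}$, (3.17) yields
$$\|z_{n+1}-\bar z\|\le(1-c_0\varepsilon K^5)\|z_n-\bar z\|+C\varepsilon K^{-4}.$$
Iteration gives $\|z_{n'}-\bar z\|\le e^{-c_0K}\|z_{n_k}-\bar z\|+CK^{-9}$. The sequence $\{z_n\}$ is bounded and $\|\bar z-\bar y\|\le CK^{-11}$, so
$$\|z_{n'}-\bar y\|\le CK^{-9}.\tag{3.18}$$

*Step 5: the iterates follow the path.* For $n'\le n\le n''$, put
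$$t=(n-n')/\tau,\qquad\hat y_n=\bar y+\Lambda Y(t),\qquad d_n=z_n-\hat y_n.$$
If $t\in[t_j,t_{j+1})$, then $\hat y_{n+1}-\hat y_n=\varepsilon(\hat\omega_{n+1}c-P_j)$.

By Step 2 and Lemma 3.4(b), $\vartheta P_j\in\partial h(\hat y_n)$. Hence (3.15) gives
$$\hat G_n:=\varepsilon\big(1+K^5\Lambda\psi(Y(t))\big)P_j\in\partial\Theta(\hat y_n).$$
By Lemma 3.4(c), $\|\hat G_n-\varepsilon P_j\|\le C\varepsilon\sqrt JK^{-2}$. From (3.17),
$$d_{n+1}=d_n-(G_n-\hat G_n)+\zeta'_n,\qquad\zeta'_n=\zeta_n+\varepsilon(\omega_{n+1}-\hat\omega_{n+1})c+\varepsilon P_j-\hat G_n.$$

Since $d_n=y_n-\hat y_n+G_n/\lambda$, monotonicity of $\partial\Theta$ gives
$$\begin{aligned}\|d_n-(G_n-\hat G_n)\|^2&\le\|d_n\|^2-\Big(\frac2\lambda-1\Big)\|G_n-\hat G_n\|^2-\frac2\lambda\langle G_n-\hat G_n,\hat G_n\rangle\\&\le\|d_n\|^2+\frac{\|\hat G_n\|^2}{\lambda(2-\lambda)}\ \le\ \|d_n\|^2+CJ\varepsilon^2.\end{aligned}$$
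By induction,
$$\|d_n\|\le\|d_{n'}\|+C\varepsilon\sqrt{J(n-n')}+\sum_{i=n'}^{n-1}\|\zeta'_i\|.$$

Let $\delta=\max_{n'\le n\le n''}\|d_n\|$. We have $n''-n'\le2\tau$ and $\|z_n\|\le\delta+2K^{-5}$. Using (3.16)–(3.18), we obtain
$$\delta\le C\Big(K^{-9}+\sqrt{J\varepsilon\Lambda}+\Lambda(K^{-4}+\delta)+JK^{-11}+\sqrt J\,\Lambda K^{-2}\Big).$$
Here $\varepsilon\Lambda\le2K^{-18}$ and $\Lambda\le2K^{-7}$. For large $k$ the term $C\Lambda\delta$ can be absorbed, and so $\delta\le C\sqrt JK^{-9}$.

*Step 6: the residual.* During the last $\tau/K$ steps before $n''$, the point $\hat y_n$ is displaced by
$$\frac\Lambda K\|V_J\|\ge\frac\Lambda K\cdot\frac{\sqrt J}2,\qquad\text{where }\frac\Lambda K\ge K^{-8}.$$
By Step 5, $z_n$ is displaced by at least $(\Lambda/K)\sqrt J/4$ when $k$ is large. One of these steps therefore satisfies $\|z_{n+1}-z_n\|\ge\varepsilon\sqrt J/4$.

Both $\|e_n\|$ and $\|e_{n+1}\|$ are at most $23\Gamma\varepsilon$. So (3.1) gives, for large $k$,
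$$r_n\ge\varepsilon\sqrt J/5\ge\varepsilon_n\sqrt J/120.$$
By (3.13), $\log\kappa_n\le22(J+1)\log16\le62J$ for large $k$. Since $120\sqrt{62}<10^3$, the theorem follows. ∎

Theorems 3.3 and 3.5 identify the bounded form of Lions' condition as the exact threshold.

**Corollary 3.6.** *Fix a gauge. The estimate $r_n=O(\varepsilon_n)$ holds for all consistent problems in Hilbert spaces and all subordinate controls if and only if $\{\kappa_n\}$ is bounded.*

The choice $B=I$, $f=0$ gives the minimum norm algorithm of [1].

**Algorithm 3.7.** Given $x_0\in H_1$, set $x_{n+1}=TP_\Omega\big((1-\xi_n)x_n\big)$.

**Corollary 3.8.** *Let $0<\theta\le1$. Consider Algorithm 3.7 on consistent problems, with controls satisfying $\frac12(n+2)^{-\theta}\le\xi_n\le(n+2)^{-\theta}$.*

*(i) One always has $r_n=O(n^{-\theta}\sqrt{\log n})$.*

*(ii) One has $r_n=O(n^{-\theta})$ if $|\xi_{n+1}-\xi_n|=O(n^{-2\theta})$, if the control is nonincreasing, or if $\dim H_1<\infty$.*

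*(iii) For each $\delta\in(0,\theta)$, there are a problem on $\ell^2$ and such a control with $|\xi_{n+1}-\xi_n|=O(n^{-2\theta+\delta})$ for which*
$$\limsup_{n\to\infty}\frac{n^\theta r_n}{\sqrt{\log n}}>0$$
*from every initial point. This control also satisfies $\sum|\xi_{n+1}-\xi_n|<\infty$ and $\xi_{n+1}/\xi_n\to1$.*

*Proof.* Take $\varepsilon_n=(n+2)^{-\theta}$. Theorem 3.3 with $\kappa_n=1/\varepsilon_n$ gives (i) and the last two cases of (ii). With $\kappa_n=\min\{C,1/\varepsilon_n\}$ for a large constant $C$, it gives the first case of (ii). For (iii), apply Theorem 3.5 with $\kappa_n=(n+2)^\delta$. ∎
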